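\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\dto}{\xrightarrow{D}}

\title{A necessary and sufficient condition for the joint normality of
polynomial spectral statistics of a sample covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the traces of the first $m$ powers of a sample
covariance matrix have a nonsingular joint normal limit. The condition is
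explicit and involves only the sample size and the population eigenvalues.
The dimension and the population covariance matrix are arbitrary, and four
moments suffice. When the condition fails, the limits are normal variables plus
traces of polynomials in at most $m-1$ Gaussian matrices of finite size. As a
consequence, the requirement $\|\Sigma\|=O(\log p)$ in the joint central limit
theorem of Yin (2022) can be weakened to $\|\Sigma\|=o(n^{1/(m-1)})$, and this
rate is optimal.
\end{abstract}

\section{Introduction}
Let $y_1,\dots,y_n$ be independent copies of a centered random vector in $\R^p$
with covariance matrix $\Sigma$, and put
\[
B_n=\frac1n\sum_{t=1}^n y_ty_t^\top,\qquad T_k=\tr B_n^k,\qquad
T=(T_1,\dots,T_m)^\top .
\]
Many tests about $\Sigma$ combine several \emph{linear spectral statistics}
(LSSs) $\tr f(B_n)$, of which the $T_k$ are the simplest. Their chi-square
calibration rests on the joint \emph{central limit theorem} (CLT)
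\begin{equation}\label{white}
\Psi_m^{-1/2}(T-\E T)\dto N_m(0,I_m),\qquad \Psi_m=\operatorname{Cov}(T).
\end{equation}

The joint normality of the $T_k$ goes back to \citet{Jon} for $\Sigma=I_p$. For
bounded $\|\Sigma\|$ and $p$ proportional to $n$, the CLT for LSSs is due to
\citet{BS04}, with extensions in \citet{PZ} and \citet{NY}. See \citet{QLY} for
$p/n\to\infty$ and \citet{YZ} for dependent coordinates.

For unbounded $\|\Sigma\|$, \citet[Theorem 2.1]{Yin22} obtained \eqref{white}
for every fixed $m$ when $p/n\to c\in(0,\infty)$ and $\|\Sigma\|=O(\log p)$.
Theorem 2.2 of that paper concerns $m=2$ and polynomial growth of $\|\Sigma\|$,
under six or sixteen moments. \citet{Liu} treat analytic test functions and a
fixed number of spikes that diverge at any rate; see also \citet{Zhang} on
spiked models. The joint theorem of \citet{Liu} standardizes each statistic
separately, so its limit may be singular, and the analogue of \eqref{white} is
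conjectured in their Remark 3.4. \citet{Yin24} frees both $p/n$ and
$\|\Sigma\|$, provided that a positive fraction of the population eigenvalues
are comparable with the largest.

These results leave open when \eqref{white} holds. For large $\|\Sigma\|$ the
$T_k$ can be almost collinear, and \eqref{white} requires the normality of all
their linear combinations, including those in which the leading fluctuations
cancel. We prove that \eqref{white} holds if and only if an explicit function
$\rho_m$ of the population eigenvalues tends to zero. If it does not, no affine
normalization of $T$ has a standard normal limit, and we describe the limits
that occur instead. With a bounded bulk and $d$ separated spikes of order
$\tau$, the condition reads $\tau^{m-d}=o(n)$. In particular, the conjecture of
\citet{Liu} cannot hold without a restriction on the spikes.

The proof expands $\tr f(B_n)$ exactly in cycle sums from which all adjacent
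contractions have been removed. The expansion is a variant of the Ihara--Bass
formula \citep{Bass}. It is motivated by the use of Chebyshev polynomials and
non-backtracking paths for $\Sigma=I_p$ in \citet{CD}, \citet{KMS} and
\citet{FS}. The cycle sums are handled by the moment method, as in \citet{Jon}
and \citet{Yin22}. A deterministic argument then confines all non-normality to
finitely many clusters of eigenvalues. That a finite cluster fluctuates like a
Gaussian matrix is familiar from \citet{And} and \citet{BY}.

Section \ref{s:main} states the results, and Section \ref{s:ex} checks them by
hand for one spike. The proofs occupy Sections \ref{s:p2}--\ref{s:p1}, with
auxiliary lemmas in Section \ref{s:lem}.

We write $[p]=\{1,\dots,p\}$. The operator norm is $\|\cdot\|$, and
$\|\cdot\|_2$ is the Euclidean norm of a vector, matrix or array. The Hadamard
product is $\circ$. The divided difference of a polynomial $q$ is
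$q[v_1,\dots,v_k]$. It is a symmetric polynomial, and it equals
$q^{(k-1)}(v)/(k-1)!$ when all arguments equal $v$. Constants $C$ do not depend
on $n$.

\section{Model assumptions and main theorems}\label{s:main}
Fix $m\ge2$. We work under two assumptions.
\begin{description}
\item[Assumption A:] $n\to\infty$, the dimension $p=p_n\ge1$ is arbitrary, and
$\Sigma=\Sigma_n$ is any nonzero, nonrandom, nonnegative definite matrix.
\item[Assumption B:] $y_t=\Sigma^{1/2}x_t$, where the entries of
$X=(x_1,\dots,x_n)=(x_{at})$ are i.i.d.\ copies of a fixed real variable $x$ with
\[
\E x=0,\qquad \E x^2=1,\qquad \E x^4=\nu_4+3\in(1,\infty).
\]
\end{description}
The case $\E x^4=1$ is left out because $T_1$ is then constant for diagonal
$\Sigma$.

Write $\Sigma=\sum_i\tau_iP_i$, where $P_i=u_iu_i^\top$ and the $u_i$ are
orthonormal, and set $\eps_i=\tau_i/\sqrt n$. Let $\cP$ be the space of real
polynomials of degree at most $m-1$. For $q\in\cP$ define
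\begin{equation}\label{norm}
K_k^q(i_1,\dots,i_k)=\eps_{i_1}\cdots\eps_{i_k}\,q[\tau_{i_1},\dots,\tau_{i_k}],
\qquad \|q\|_\Sigma^2=\sum_{k=1}^m\|K_k^q\|_2^2 .
\end{equation}
This is a Euclidean norm, because $K_k^q\ne0$ when $\deg q=k-1$. Our criterion is
\begin{equation}\label{rho}
\rho_m=\max_{i\in[p]}\ \max_{0\ne q\in\cP}\
\frac{\tau_i^2|q'(\tau_i)|}{n\|q\|_\Sigma}.
\end{equation}
If $V$ is the Gram matrix of the monomials for $\|\cdot\|_\Sigma$ and
$v_i=(0,1,2\tau_i,\dots,(m-1)\tau_i^{m-2})^\top$, then
$\rho_m^2=\max_i\eps_i^4\,v_i^\top V^{-1}v_i$. For example, $\rho_m=1/p$ when
$\Sigma=I_p$, and for every $\Sigma$
\[
\rho_2^2=\frac{\|\Sigma\|^4}
{(\tr\Sigma^2)^2+n\{\tr\Sigma^4-(\tr\Sigma^3)^2/\tr\Sigma^2\}} .
\]

The matrix $\Psi_m$ exists only if $\E x^{4m}<\infty$, so we also give an
explicit normalization. Let $\cF$ be the space of real polynomials of degree at
most $m$ that vanish at $0$. Let
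\[
\phi(w)=w+\frac wn\sum_{i=1}^p\frac{\tau_i}{w-\tau_i}
=w+\frac{\tr\Sigma}n+\sum_{i=1}^p\frac{\eps_i^2}{w-\tau_i}
\]
be the usual map from population spikes to sample spikes \citep{BaS}. For
$f\in\cF$, let $q_f$ be the polynomial part of the Laurent series of
$(f(\phi(w)))'$ at infinity. This is the derivative of the inverse Faber
transform of $f$. The map $f\mapsto q_f$ sends $w^k$ to $kw^{k-1}$ plus lower
terms, so it is a linear bijection from $\cF$ to $\cP$. With $K_k=K_k^{q_f}$ and
a large circle as contour, put
\begin{align}
\mu_0(f)&=\frac n{2\pi\mathrm i}\oint f(\phi(w))\phi'(w)\frac{dw}w,
\qquad \mu(f)=\mu_0(f)+\mu_1(f),\notag\\
\mu_1(f)&=\sum_{1\le l\le m/2}\frac1{2l}\sum_{i_1,\dots,i_l}
K_{2l}(i_1,\dots,i_l,i_1,\dots,i_l)
+\frac{\nu_4}2\sum_{i,j}K_2(i,j)\tr(P_i\circ P_j),\label{mu1}\\
\sigma^2(f)&=\sum_{k=1}^m\frac2k\|K_k\|_2^2
+\frac{\nu_4}n\tr\{(\Sigma q_f(\Sigma))\circ(\Sigma q_f(\Sigma))\}.\notag
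\end{align}
The ratio $\sigma^2(f)/\|q_f\|_\Sigma^2$ lies between $\min(2/m,2+\nu_4)>0$ and
$2+|\nu_4|$. Define the vector $\boldsymbol\mu$ and the positive definite matrix
$\Phi_m$ by $\mu(f)=\alpha^\top\boldsymbol\mu$ and
$\sigma^2(f)=\alpha^\top\Phi_m\alpha$ for $f(w)=\sum_{k=1}^m\alpha_kw^k$.

\begin{theorem}\label{t1}
Under Assumptions A and B, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho_m\to0$.
\item[(ii)] $\Phi_m^{-1/2}(T-\boldsymbol\mu)\dto N_m(0,I_m)$.
\item[(iii)] $A_n(T-b_n)\dto N_m(0,I_m)$ for some nonrandom $m\times m$ matrices
$A_n$ and vectors $b_n$.
\end{enumerate}
If $\E x^{4m}<\infty$, they are also equivalent to \eqref{white}.
\end{theorem}

For $m=2$, the entries of $\boldsymbol\mu$ and $\Phi_2$ are exactly the
expressions in \citet[Theorem 2.2]{Yin22}. Unified expressions for general $m$
were noted there to be unavailable.

The next theorem describes the fluctuations whether or not $\rho_m\to0$. Its
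test functions may depend on $n$. For $0\ne f\in\cF$ let
\[
Y(f)=\frac{\tr f(B_n)-\mu_0(f)}{\|q_f\|_\Sigma},\qquad
\beta(f)=\max_{i\in[p]}\ \max_{2\le k\le m}
\frac{|K_k^{q_f}(i,\dots,i)|}{\|q_f\|_\Sigma}.
\]

\begin{theorem}\label{t2}
Let Assumptions A and B hold, fix $r$, and let $f,f_1,\dots,f_r$ be nonrandom
sequences in $\cF\setminus\{0\}$.
\begin{enumerate}
\item[(a)] Every subsequence has a further subsequence along which
\begin{equation}\label{limit}
\big(Y(f_l)\big)_{l\le r}\dto
\Big(Z_l+\sum_{h=1}^s\tr g_{lh}(D_h+G_h)\Big)_{l\le r}.
\end{equation}
Here $0\le s\le m-1$, $g_{lh}\in\cF$, the $D_h$ are nonrandom diagonal matrices
of finite size, and the $G_h$ are centered symmetric random matrices. The $Z_l$
and $G_h$ are jointly normal, with the $Z_l$ possibly degenerate. The entries of
$G_1,\dots,G_s$ on and above the diagonals have a nonsingular joint law.
\item[(b)] If $\beta(f)\to0$, then $(\tr f(B_n)-\mu(f))/\sigma(f)\dto N(0,1)$,
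and the first two moments converge when $\E x^{4m}<\infty$. If
$\beta(f)\not\to0$, then no nonrandom centering and scaling of $\tr f(B_n)$
converges in law to $N(0,1)$.
\end{enumerate}
\end{theorem}

For $f(w)=w^k$ the coefficients of $q_f$ are nonnegative, which gives
$\beta(f)\le Cn^{-1/2}$. Thus a failure of joint normality can never be seen in
an individual $T_k$.

Finally, we evaluate the criterion for spiked populations.

\begin{theorem}\label{t3}
Let $\tau=\|\Sigma\|$.
\begin{enumerate}
\item[(a)] Suppose that, for a constant $\kappa>0$, at least $\kappa n$
eigenvalues of $\Sigma$ are at least $\kappa$. Then
$\rho_m\le C(n^{-1/2}+\tau^{m-1}/n)$.
\item[(b)] Suppose that $p/n\to c\in(0,\infty)$ and $\tau\to\infty$. Let all but
a bounded number of eigenvalues lie in a fixed compact subset of $(0,\infty)$.
Let the others take $d$ values $\tau=\vartheta_1>\dots>\vartheta_d$, where the
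ratios $\vartheta_h/\tau$ have distinct positive limits. Then $\rho_m\to0$ if
and only if $\tau^{m-d}=o(n)$.
\end{enumerate}
\end{theorem}

Part (a) covers the population model of \citet{Yin22}, with any number of
divergent eigenvalues. It replaces $\|\Sigma\|=O(\log p)$ by
$\|\Sigma\|=o(n^{1/(m-1)})$, and part (b) with $d=1$ shows that this cannot be
improved. When $\tau$ is of order $p$, as for $d$ pervasive factors of distinct
strengths, the joint CLT holds for the first $d$ traces and fails for the first
$d+1$.

\section{An example with one spike}\label{s:ex}
Take $m=2$ and $\Sigma=\operatorname{diag}(\tau,1,\dots,1)$, with
$\tau\to\infty$ and $p/n\to c\in(0,\infty)$. Split $B_n$ into its corner entry
$b_{11}$, the rest $b$ of its first column, and the lower block $B_0$. Then
\[
T_2-2\tau T_1=(b_{11}-\tau)^2-\tau^2+2\|b\|_2^2+\tr B_0^2-2\tau\tr B_0 .
\]
The variables $\xi=\sqrt n(b_{11}/\tau-1)$ and $\zeta=\tr B_0-(p-1)$ are
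independent and asymptotically normal, with variances $2+\nu_4$ and
$c(2+\nu_4)$. Chebyshev's inequality, conditionally on the first row of $X$,
gives $\|b\|_2^2/\tau\to c$ in probability. By the CLT for $\Sigma=I$,
$\tr B_0^2$ is within $O_P(1)$ of a nonrandom number. Hence, for a nonrandom
$a_n$,
\[
S_n:=(T_2-2\tau T_1)/\tau-a_n=(\tau/n)\xi^2-2\zeta+o_P(1).
\]
With $Z_1,Z_2$ independent standard normal, there are three regimes.
\begin{description}
\item[Case 1.] If $\tau/n\to0$, then $S_n\dto2\sqrt{c(2+\nu_4)}\,Z_1$.
\item[Case 2.] If $\tau/n\to\delta\in(0,\infty)$, then
$S_n\dto2\sqrt{c(2+\nu_4)}\,Z_1+\delta(2+\nu_4)Z_2^2$.
\item[Case 3.] If $\tau/n\to\infty$, then $(n/\tau)S_n\dto(2+\nu_4)Z_2^2$.
\end{description}
This agrees with Theorems \ref{t2} and \ref{t3}. Theorem 2.2 in the arXiv
version of \citet{Yin22} admits $\tau=p^\alpha$ with $\alpha\ge1$, so it needs
the additional hypothesis $\rho_2\to0$, even for Gaussian data.

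\section{Proof of Theorem \ref{t2}}\label{s:p2}
We first expand $\tr f(B_n)$ in cycle sums whose coefficients are the arrays
\eqref{norm}. We then prove a CLT for arrays in which no single index carries
weight, and finally locate the indices that do.

\subsection{An exact expansion}
A \emph{$k$-gon} is a cycle of $2k$ \emph{slots}, numbered modulo $2k$. The
pairs $\{2l-1,2l\}$ are its \emph{sites} and the pairs $\{2l,2l+1\}$ are its
\emph{bonds}. Both are called \emph{links}, except that for $k=1$ only the site
counts as a link. Give the slots row labels $a_1,\dots,a_{2k}\in[p]$, give the
sites column labels $t_1,\dots,t_k\in[n]$, and put $z_s=x_{a_st_l}$ for
$s\in\{2l-1,2l\}$. For symmetric $p\times p$ matrices define
\begin{equation}\label{N}
N_k(A_1,\dots,A_k)=n^{-k/2}\sum_{a,t}\prod_{l=1}^k(A_l)_{a_{2l}a_{2l+1}}
\sum_{\cD}(-1)^{|\cD|}\prod_{\{s,s'\}\in\cD}\E(z_sz_{s'})
\prod_{s\notin\bigcup\cD}z_s,
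\end{equation}
where $\cD$ runs over the sets of pairwise disjoint links. The term
$\cD=\emptyset$ is $n^{-k/2}\tr(XX^\top A_1\cdots XX^\top A_k)$. A site in $\cD$
replaces a factor $XX^\top$ by $-nI_p$, and a bond in $\cD$ replaces
$X^\top A_lX$ by $-(\tr A_l)I_n$. In particular
$N_1(A)=n^{-1/2}\sum_t(x_t^\top Ax_t-\tr A)$. For an array $K$ on $[p]^k$ put
\[
N_k(K)=\sum_{i_1,\dots,i_k}K(i_1,\dots,i_k)N_k(P_{i_1},\dots,P_{i_k}).
\]

\begin{proposition}\label{p:exp}
For every $f\in\cF$,
$\displaystyle\ \tr f(B_n)=\mu_0(f)+\sum_{k=1}^m\frac1kN_k(K_k^{q_f})$.
\end{proposition}

\begin{proof}
Fix $X$ and take $|w|$ large, so that all series below converge absolutely and
uniformly. Put $D=\Sigma(w-\Sigma)^{-1}$ and
\[
M=\begin{pmatrix}-D&DX/\sqrt n\\ X^\top/\sqrt n&-n^{-1}(\tr D)I_n\end{pmatrix}.
\]
We have $(I+D)^{-1}D=\Sigma/w$ and $1+n^{-1}\tr D=\phi/w$. A Schur complement
gives
\begin{equation}\label{schur}
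\det(I-M)=\det(I+D)\,(\phi/w)^n\det(I-B_n/\phi).
\end{equation}

Expand $-\log\det(I-M)=\sum_{r\ge1}r^{-1}\tr M^r$ into products of blocks. A
product of degree $k\ge2$ in $D$ is a tiling of the $k$-gon, with a marked first
tile, up to the $k$ rotations. An off-diagonal block covers one slot, the upper
diagonal block covers a site, and the lower diagonal block covers a bond. A
tiling with $r$ tiles has $r$ markings, and the rotations act freely on marked
tilings. So each set $\cD$ receives the weight $r^{-1}\cdot r/k$, and the terms
of degree $k$ sum to $k^{-1}N_k(D/\sqrt n,\dots,D/\sqrt n)$. The terms of degree
one sum to $n^{-1}\tr(DXX^\top)-2\tr D=N_1(D/\sqrt n)-\tr D$. By \eqref{schur},
\begin{equation}\label{gen}
\sum_{k\ge1}\frac{T_k}{k\phi^k}
=\chi+\sum_{k\ge1}\frac1kN_k\Big(\frac D{\sqrt n},\dots,\frac D{\sqrt n}\Big),
\qquad \chi=\log\det(I+D)+n\log\frac\phi w-\tr D .
\end{equation}
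From $(\log\det(I+D))'=-\tr D/w$ and $\tr D=n(\phi/w-1)$ we get
$\chi'=n\phi'(1/\phi-1/w)$.

Multiply \eqref{gen} by $(f(\phi(w)))'/(2\pi\mathrm i)$ and integrate over a
large circle. After the substitution $z=\phi(w)$, the left side gives
$\tr f(B_n)$. By integration by parts and $f(0)=0$, the term $\chi$ gives
$\mu_0(f)$. Finally, $D/\sqrt n=\sum_i\eps_i(w-\tau_i)^{-1}P_i$ and
\[
\frac1{2\pi\mathrm i}\oint\frac{(f(\phi(w)))'\,dw}{\prod_{l=1}^k(w-\tau_{i_l})}
=q_f[\tau_{i_1},\dots,\tau_{i_k}],
\]
which vanishes for $k>m$.
\end{proof}

\subsection{A CLT for diffuse kernels}
A \emph{kernel} of order $k\ge2$ is a nonrandom symmetric array $K$ on $[p]^k$,
depending on $n$, such that $\|K\|_2$ and the rank of $K$ as a
$p\times p^{k-1}$ matrix are bounded. It is \emph{diffuse} if
$\max_i\|K(i,\cdot)\|_2\to0$. Both classes are closed under linear combinations
with bounded coefficients.

\begin{proposition}\label{p:clt}
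Let $S=N_1(A)+\sum_{k=2}^mk^{-1}N_k(K_k)$, where $A$ is nonrandom and symmetric,
$\|A\|_2$ is bounded, and the $K_k$ are kernels. Let $\mu_S$ be the right side
of \eqref{mu1}, and let
\[
v_S=2\tr A^2+\nu_4\tr(A\circ A)+\sum_{k=2}^m\frac2k\|K_k\|_2^2 .
\]
Then $S$ is tight and $\mu_S$ is bounded. If all $K_k$ are diffuse and
$v_S\to v$, then $S-\mu_S\dto N(0,v)$, and the first two moments converge when
$\E x^{4m}<\infty$.
\end{proposition}

\begin{proof}
By scaling and Lemma \ref{l:dec}, we may write $S$ as a fixed linear combination
of a fixed number of variables $N_k(A_1,\dots,A_k)$ with $\|A_l\|_2\le1$. In the
diffuse case, $\|A_l\|\to0$ whenever $k\ge2$. Put
$\omega_a=p^{-1}+\sum(A_l^2)_{aa}$, where the sum is over all matrices that
occur. Then $\sum_a\omega_a\le C_0$ for a constant $C_0$. Every nonempty product
$H$ of these matrices satisfies
\begin{equation}\label{rows}
\sum_bH_{ab}^2\le\omega_a,\qquad \sum_aH_{ab}^2\le\omega_b,
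\end{equation}
and $|\tr H|\le1$ if $H$ has at least two factors.

\paragraph{Step 1: truncation.}
Let $\gamma(L)=\E[x^4;|x|>L]$. Choose $\theta=\theta_n\to\infty$ with
$\theta/n\to0$ so slowly that $(n/\theta)\gamma((\theta/C_0)^{1/4})\to0$. Apply
Lemma \ref{l:trunc} independently to each entry, at the level
$L_a=(\theta/\omega_a)^{1/4}$ in row $a$. The probability that any entry changes
is at most $2(n/\theta)\sum_a\omega_a\gamma(L_a)\to0$. The new columns are
i.i.d., with independent standardized coordinates, so \eqref{N} is the same
polynomial in the new entries. Keeping the notation $x_{at}$, we have
$\max_a|\E x_{a1}^4-3-\nu_4|\to0$ and
\begin{equation}\label{mom}
\sum_a\omega_a^{d/4}\,\E|x_{a1}|^d\le C_d\,\theta^{d/4-1}\qquad(d\ge4).
\end{equation}
For the assertion about two moments we do not truncate. In that case \eqref{mom}
holds with $\theta=1$ for $d\le4m$, and only these exponents are used below.

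\paragraph{Step 2: reduction to pairings.}
Consider a product $W_1\cdots W_r$ of variables of the form \eqref{N}, whose
polygons have $\ell$ sites in total. Equality of column labels defines a
partition $\pi$ of the sites. Let $F_\pi$ be the sum over the row labels and the
sets $\cD$, for one column labelling with partition $\pi$. Then
\[
\E(W_1\cdots W_r)=n^{-\ell/2}\sum_\pi n(n-1)\cdots(n-|\pi|+1)\,\E F_\pi .
\]
Suppose that a site $\{s,s'\}$ is a singleton of $\pi$. Sets $\cD$ containing an
adjacent bond contribute zero. The other sets combine to give the factor
$z_sz_{s'}-\E(z_sz_{s'})$, which is independent of all other factors. Hence
$\E F_\pi=0$.

Now let all blocks of $\pi$ have size at least two, and put
\[
Q_{tt'}(H)=x_t^\top Hx_{t'}-\mathbf 1_{\{t=t'\}}\tr H .
\]
A $1$-gon contributes $Q_{tt}(A)$. In a larger polygon, fix the sites that
belong to $\cD$, each of which replaces $x_tx_t^\top$ by $-I_p$. If no site
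remains, the polygon contributes a trace of modulus at most one. Otherwise,
consecutive remaining sites are joined by products $H$. If $H$ has one factor,
summing over whether its bond lies in $\cD$ gives $Q_{tt'}(H)$. If $H$ has more
factors, we get $Q_{tt'}(H)$ plus a constant of modulus at most one. Thus
$F_\pi$ is a sum of boundedly many products of variables $Q_{tt'}(H)$, with
bounded coefficients. In each product, a column $x_t$ whose block has size $b_t$
occurs at most $d_t=2b_t\ge4$ times.

Integrate the columns one at a time by H\"older's inequality, in the manner of
\citet{Fin}. For the column $x_t$, use the exponent $d_t$ on factors in which it
occurs once and $d_t/2$ on factors $Q_{tt}(H)$. This bounds the expectation of
the product by a product of the norms in Lemma \ref{l:bil}. Each occurrence of
$x_t$ costs $C\theta^{1/4-1/d_t}$, so
\[
|\E F_\pi|\le C\prod_t\theta^{b_t/2-1}=C\theta^{\ell/2-|\pi|}.
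\]
The contribution of $\pi$ is $O((\theta/n)^{\ell/2-|\pi|})$. It tends to zero
unless $\pi$ is a pairing.

\paragraph{Step 3: diagrams.}
For a pairing $\pi$, expand the expectation in joint cumulants of the $z_s$.
This gives a sum over partitions of the slots. If exactly $j$ blocks of a
partition are links, the sum over $\cD$ gives it the coefficient $(1-1)^j$. So
only partitions with no link as a block remain. A nonzero cumulant requires a
block of at least two slots, all with the same row and column labels.
Consequently the four slots of two paired sites form either one block, or two
blocks that each join the two sites.

Call such a partition a \emph{diagram}. Its graph has the blocks as vertices and
the bonds as edges. All degrees are $2$ or $4$. Each component has at least two
edges, since no block is a bond. The value of the diagram is the product, over
the components, of the sums in Lemma \ref{l:graph}, with weights
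$\E x_{a1}^4-3$ at the vertices of degree four. By that lemma, the values are
bounded and the weights may be replaced by $\nu_4$ with an error $o(1)$. In
particular, the truncated $S$ has a bounded second moment, so $S$ is tight.

\paragraph{Step 4: the surviving diagrams.}
Two $1$-gons paired with each other form a component with two edges. Hence a
component with three or more edges contains a bond of a polygon with $k\ge2$. In
the diffuse case its value tends to zero, by Lemma \ref{l:graph}. It remains to
list the diagrams in which every component has exactly two edges.

Such a component is either a double edge or a vertex with two loops. In the
latter case, its two sites make up two $1$-gons or one $2$-gon. On all other
polygons, the diagram is an involution of the slots that maps sites to sites and
bonds to bonds, and fixes no site and no bond. It therefore maps each polygon
isomorphically onto a polygon. There are $2k$ isomorphisms between two distinct
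$k$-gons. Every reflection of a $k$-gon fixes a site or a bond, so the only
admissible map of a $k$-gon to itself is the half turn, for even $k$.
Conversely, all these choices give diagrams.

The surviving sum thus runs over the partitions of the polygons into singletons
and pairs, with multiplicative weights. A singleton $N_k(A_1,\dots,A_k)$ has
weight zero for odd $k$, and for even $k$ it has weight
\[
\prod_{l=1}^{k/2}\tr(A_lA_{l+k/2})+\mathbf 1_{\{k=2\}}\nu_4\tr(A_1\circ A_2).
\]
Two polygons of different orders have weight zero. Two $k$-gons with matrices
$A_l$ and $\tilde A_l$ have weight
\[
\sum_\iota\prod_{l=1}^k\tr(A_l\tilde A_{\iota(l)})
+\mathbf 1_{\{k=1\}}\nu_4\tr(A_1\circ\tilde A_1),
\]
where $\iota$ runs over the $2k$ isomorphisms. Sum these weights over the terms
of $S$, using $\tr(P_iP_j)=\mathbf 1_{\{i=j\}}$ and the symmetry of the kernels.
The singleton weights add up to $\mu_S$, which is therefore bounded for
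arbitrary kernels. The pair weights add up to $v_S$. So in the diffuse case
$\E S^r$ differs by $o(1)$ from the $r$th moment of $N(\mu_S,v_S)$, and the
proposition follows.
\end{proof}

\subsection{The exceptional clusters}
This subsection is deterministic. On $(\cP,\|\cdot\|_\Sigma)$ define
\[
(\partial_iq)(w)=q[\tau_i,w],\qquad R_i=\eps_i\partial_i,\qquad
e_iq=\eps_iq(\tau_i),\qquad E_i=(e_i,R_i):\cP\to\R\oplus\cP .
\]
Then $K_1^q(i)=e_iq$ and $K_{k+1}^q(i,\cdot)=K_k^{R_iq}$. Hence
\begin{equation}\label{iso}
\sum_i\|E_iq\|^2=\|q\|_\Sigma^2,\qquad \|R_i\|\le1,\qquad \sum_i\|R_i\|^2\le m,
\end{equation}
where the last bound follows by summing the first identity over an orthonormal
basis. The recursion for divided differences and Taylor's formula give
\begin{align}
(\tau_j-\tau_i)E_jR_i&=\eps_iE_j-\eps_jE_i,\label{res}\\
\partial_i&=\sum_{l=1}^{m-1}(\tau_i-\tau_j)^{l-1}\partial_j^{\,l}.\label{tay}
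\end{align}

\begin{proposition}\label{p:clu}
Every subsequence has a further subsequence along which, after the eigenvalues
are relabelled, there are fixed disjoint finite sets $\cC_1,\dots,\cC_s$, with
$0\le s\le m-1$ and union $J$, such that:
\begin{enumerate}
\item[(a)] $\max_{j\notin J}\|R_j\|\to0$;
\item[(b)] for $i,j\in\cC_h$, we have $\tau_i>0$, and $(\tau_j-\tau_i)/\eps_i$
has a finite limit $d_{ij}$;
\item[(c)] for $i\in\cC_h$, we have
$\sup_{\|q\|_\Sigma\le1}\sum_{j\notin\cC_h}\|E_jR_iq\|^2\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Relabel so that $\|R_1\|\ge\|R_2\|\ge\cdots$, and put $E_i=0$ for $i>p$.
Identify $\cP$ isometrically with $\R^m$ by applying the Gram--Schmidt process to
$1,w,\dots,w^{m-1}$. Every $R_i$ is then strictly upper triangular. Pass to a
subsequence along which $E_i\to\bar E_i=(\bar e_i,\bar R_i)$ for each $i$, and
let $J=\{i:\bar R_i\ne0\}$. We may also assume that
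$(\tau_j-\tau_i)/\eps_i\to d_{ij}\in[-\infty,\infty]$ for all $i,j\in J$. If
$d_{ij}$ is finite, then $\eps_j/\eps_i\to1$. So finiteness of $d_{ij}$ is an
equivalence relation on $J$. Fix a class $\cC$ and $i\in\cC$.

\emph{The class is finite.} Since $\bar R_i$ is nonzero and nilpotent, there is
a vector $v$ with $z:=\bar R_iv\ne0$ and $\bar R_iz=0$. For $j\in\cC$,
\eqref{res} gives $\bar R_j-\bar R_i=d_{ij}\bar R_j\bar R_i$. Applied to $z$,
this gives $\bar R_jz=0$. Applied to $v$, it then gives $\bar R_jv=z$. By
\eqref{iso}, $|\cC|\,\|z\|_2^2\le\|v\|_2^2$.

\emph{The class is isolated.} We claim that
$\Delta:=\min_{j\in[p]\setminus\cC}|\tau_j-\tau_i|/\eps_i\to\infty$, an empty
minimum being $\infty$. Otherwise, along a subsequence, there are $j_n\notin\cC$
with $|\tau_{j_n}-\tau_i|\le C\eps_i$. Then \eqref{res} gives
$\|R_{j_n}\|\ge(1-o(1))\|R_i\|/(1+C)$. Since $\|R_j\|^2\le m/j$, the sequence
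$j_n$ takes some value $j$ infinitely often. This $j$ lies in $J$ and has finite
$d_{ij}$, a contradiction.

\emph{Property (c).} For $j\notin\cC$ put
$\eta_j=|\tau_j-\tau_i|\,\|\partial_j\|$. By \eqref{tay},
$\Delta\|R_i\|\le\sum_{l=1}^{m-1}\eta_j^l$, so
$\eta:=\min_{j\notin\cC}\eta_j\to\infty$. Therefore
\[
\sum_{j\notin\cC}\frac{\eps_j^2}{(\tau_j-\tau_i)^2}
=\sum_{j\notin\cC}\frac{\|R_j\|^2}{\eta_j^2}\le\frac m{\eta^2}.
\]
For $\|q\|_\Sigma\le1$, \eqref{res} and \eqref{iso} now give
$\sum_{j\notin\cC}\|E_jR_iq\|^2\le2\Delta^{-2}+2m\eta^{-2}\to0$.

\emph{The number of classes.} By (c), $\bar E_jz=0$ for $j\notin\cC$. By (c) and
\eqref{iso} applied to $R_iv$, we have
$\sum_{j\in\cC}\|\bar E_jz\|^2=\|z\|_2^2>0$. So the vectors $z$ attached to
different classes are linearly independent. Their last coordinates vanish, so
there are at most $m-1$ classes. Thus $J$ is a finite initial segment of the
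positive integers, and $\max_{j\notin J}\|R_j\|=\|R_{|J|+1}\|\to0$.
\end{proof}

\subsection{Completion of the proof}
\paragraph{Part (a).}
Work along a subsequence given by Proposition \ref{p:clu}. Let $f$ be one of the
$f_l$, scaled so that $q=q_f$ has $\|q\|_\Sigma=1$. Write
\[
K_k^q=K_k^0+\sum_{h=1}^sK_k^h,\qquad K_k^h=K_k^q\,\mathbf 1_{\cC_h^k}\quad(h\ge1),
\qquad S_h=\sum_{k=1}^m\frac1kN_k(K_k^h)\quad(h\ge0).
\]
By Proposition \ref{p:exp}, $Y(f)=S_0+S_1+\dots+S_s$. As a function of its first
index $i$, $K_k^q$ lies in the span of the vectors $(\eps_i\tau_i^l)_i$,
$0\le l<m$. So all these arrays are kernels for $k\ge2$. Moreover $K_k^0$ is
diffuse. Indeed, $\|K_k^0(i,\cdot)\|_2\le\|R_i\|$ for $i\notin J$, and for
$i\in\cC_h$ symmetry gives
\[
\|K_k^0(i,\cdot)\|_2^2\le(k-1)\sum_{j\notin\cC_h}\|K_k^q(i,j,\cdot)\|_2^2
\le(k-1)\sum_{j\notin\cC_h}\|E_jR_iq\|^2\to0 .
\]

Let $U_h$ have the columns $u_j$, $j\in\cC_h$, and put
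$G_{nh}=\sqrt n(n^{-1}U_h^\top XX^\top U_h-I)$. For fixed symmetric matrices
$H_h$,
\[
\sum_h\tr(H_hG_{nh})=N_1\Big(\sum_hU_hH_hU_h^\top\Big),
\]
and the variance of this variable is at least
$\min(2,2+\nu_4)\sum_h\|H_h\|_2^2$. Consider the linear combinations of the
entries of the $G_{nh}$ and of the $r$ variables $S_0$ that belong to
$f_1,\dots,f_r$. On these, $\mu_S$ and $v_S$ are bounded linear and quadratic
forms in finitely many coefficients. Pass to a subsequence along which both forms
converge. By Proposition \ref{p:clt} and the Cram\'er--Wold device, the
variables $S_0$ and $G_{nh}$ converge jointly to $Z_l$ and $G_h$ with the stated
properties.

It remains to express $S_h$ through $G_{nh}$. Fix $h\ge1$ and a base index
$i\in\cC_h$. The polynomial
\begin{equation}\label{loc}
q_{nh}(v)=\eps_iq(\tau_i+\eps_iv)=\sum_{k=1}^mK_k^q(i,\dots,i)\,v^{k-1}
\end{equation}
has coefficients bounded by one, so we may assume that $q_{nh}\to\bar q_h$. Let
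$\Sigma_h=\sum_{j\in\cC_h}\tau_jP_j$, and let $\phi_h$ be the map $\phi$ for
$\Sigma_h$. Choose $\tilde f\in\cF$ so that $(\tilde f(\phi_h(w)))'$ has
polynomial part $q$. Put
\begin{gather*}
g_n(v)=\tilde f(\tau_i+\eps_iv)-\tilde f(\tau_i),\\
\psi_n(v)=\frac{\phi_h(\tau_i+\eps_iv)-\tau_i}{\eps_i}
=v+\frac{\tr\Sigma_h}{n\eps_i}
+\sum_{j\in\cC_h}\frac{(\eps_j/\eps_i)^2}{v-(\tau_j-\tau_i)/\eps_i}.
\end{gather*}
The polynomial part of $(g_n(\psi_n(v)))'$ is $q_{nh}$. Each Laurent coefficient
of $\psi_n$ converges, by Proposition \ref{p:clu}(b). Hence the coefficients of
$g_n$ solve a convergent triangular system with diagonal $1,\dots,m$. It follows
that $g_n\to g\in\cF$, and $\deg g=\deg\bar q_h+1$ if $\bar q_h\ne0$.

Let $\Lambda=\operatorname{diag}(\tau_j)_{j\in\cC_h}$. On the range of $U_h$,
the sample covariance matrix for $\Sigma_h$ equals $\tau_iI+\eps_iL_n$, where
\[
L_n=\frac{\Lambda-\tau_iI}{\eps_i}
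+\Big(\frac\Lambda{\tau_i}\Big)^{1/2}G_{nh}\Big(\frac\Lambda{\tau_i}\Big)^{1/2}
=D_h+G_{nh}+o_P(1),\qquad D_h=\operatorname{diag}(d_{ij})_{j\in\cC_h}.
\]
Proposition \ref{p:exp}, applied to $\Sigma_h$ and $\tilde f$, shows that
$S_h-\tr g_n(L_n)$ is nonrandom. Both terms are tight, so the difference is
bounded. Pass to a subsequence along which it converges, and absorb its limit
into $Z_l$. This proves \eqref{limit}.

\paragraph{Part (b).}
Keep $\|q_f\|_\Sigma=1$, and suppose first that $\beta(f)\to0$. Along a
subsequence as above, every $\bar q_h$ is constant, by \eqref{loc}. For $k\ge2$
and $j_1,\dots,j_k\in\cC_h$,
\[
K_k^q(j_1,\dots,j_k)=\prod_{l=1}^k\frac{\eps_{j_l}}{\eps_i}\cdot
q_{nh}\Big[\frac{\tau_{j_1}-\tau_i}{\eps_i},\dots,
\frac{\tau_{j_k}-\tau_i}{\eps_i}\Big]\to0 .
\]
So $K_k^q$ itself is diffuse. Apply Proposition \ref{p:clt} to $S=Y(f)$, with
$A=\Sigma q(\Sigma)/\sqrt n$, $\mu_S=\mu_1(f)$ and $v_S=\sigma^2(f)$. Since
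$\sigma(f)$ is bounded away from $0$ and $\infty$, the first assertion holds
along a further subsequence of every subsequence. Hence it holds along the whole
sequence.

Suppose now that $\beta(f)\ge\delta>0$ along a subsequence. An index $i$ that
attains $\beta(f)$ has $\|R_i\|\ge\delta$. Along a further subsequence it is a
fixed element of some $\cC_h$, and we take it as the base index. Then $\bar q_h$
is not constant, so the corresponding $g$ has degree at least two. The $G_h$
have a nonsingular joint law, so the limit $Y_\infty$ in \eqref{limit} is a
polynomial of degree at least two in a finite-dimensional standard normal vector
$\xi$. On the distant part of some open cone, $|Y_\infty|$ is at least a
positive multiple of $\|\xi\|_2^2$. Therefore
$\E\exp(\lambda Y_\infty^2)=\infty$ for every $\lambda>0$, and $Y_\infty$ is
neither normal nor constant. Two nondegenerate limits of one sequence under
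different affine normalizations are affine images of each other
\citep[Theorem 14.2]{Bil}. This rules out the limit $N(0,1)$. \qed

\section{Proof of Theorem \ref{t3}}\label{s:p3}
\paragraph{Upper bounds.}
Replacing $\Sigma$ by $\lambda\Sigma$ and $q$ by $\lambda^{-1}q(\cdot/\lambda)$
leaves every $K_k^q$ unchanged. So $\rho_m$ is scale invariant. In both parts we
may therefore assume that at least $\kappa n$ eigenvalues are at least $1$,
where $\kappa\le1$. Let $q(w)=\sum_{l<m}\alpha_lw^l$ have $\|q\|_\Sigma=1$. We
first show that
\begin{equation}\label{coef}
\max_l|\alpha_l|\le C .
\end{equation}
For some integer $j\ge1$, the interval $[2^{j-1},2^j)$ contains at least
$\kappa n/(2j^2)$ eigenvalues. Their $\eps_i^2$ sum to at least $\eta4^j$, where
$\eta=\kappa/(8j^2)$. Put $\tilde q(v)=q(2^jv)=\sum_l\tilde\alpha_lv^l$.
Restricting \eqref{norm} to these eigenvalues gives
\[
1\ge\|K_k^q\|_2^2\ge\eta^k4^j\min_{v\in[0,1]^k}\tilde q[v_1,\dots,v_k]^2
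\qquad(1\le k\le m).
\]
The factor $\eta^k4^j$ is bounded away from zero, uniformly in $j$. On
$[0,1]^k$ we have
$|\tilde q[v_1,\dots,v_k]-\tilde\alpha_{k-1}|\le C\sum_{l\ge k}|\tilde\alpha_l|$.
Downward induction on $k$ gives $|\tilde\alpha_l|\le C$ for all $l$, which
implies \eqref{coef}.

In part (a), set $d=1$ and $\vartheta_1=\tau$. Let $d'=\min(d,m)$. Since
$\|K_1^q\|_2\le1$, we have $|q(\vartheta_h)|\le C\sqrt n/\tau$ for $h\le d'$.
The matrix $((\vartheta_h/\tau)^l)$, with $h\le d'$ and $m-d'\le l<m$, has an
invertible limit. Solving for the $d'$ highest coefficients and using
\eqref{coef} for the others, we obtain
\[
\sum_{l<m}|\alpha_l|\tau^l\le
C\big(\sqrt n/\tau+\mathbf 1_{\{d<m\}}\tau^{m-d-1}\big).
\]
As $\tau_i^2|q'(\tau_i)|\le m\tau\sum_l|\alpha_l|\tau^l$, it follows that
$\rho_m\le C(n^{-1/2}+\tau^{m-d}/n)$. This proves (a) and the sufficiency in (b).

\paragraph{Lower bound.}
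In (b) only $d<m$ needs attention. Take
$q(w)=w^{m-1-d}\prod_{h\le d}(w-\vartheta_h)$. The $\eps_i^2$ of the bounded
eigenvalues have a bounded sum. Split the entries of $K_k^q$ according to the
number $j$ of their arguments that are spikes.

For $j=0$ the divided differences are $O(\tau^d)$. For $j=1$ they are divided
differences of $q(w)/(w-\vartheta_h)$ at bounded points, or zero if $k=1$. They
are thus $O(\tau^{d-1})$, and the spike contributes a factor $O(\tau/\sqrt n)$.
For $j\ge2$ they are $O(\tau^{m-k})$, so these entries have Euclidean norm at
most $C(\tau/\sqrt n)^j\tau^{m-k}\le C\tau^m/n$. Hence
$\|q\|_\Sigma\le C(\tau^d+\tau^m/n)$. Since $\tau^2|q'(\tau)|\ge\tau^m/C$, we
conclude that $\rho_m\ge C^{-1}\min(1,\tau^{m-d}/n)$. \qed

\section{Proof of Theorem \ref{t1}}\label{s:p1}
By \eqref{rho}, $\rho_m=\max_i\|e_iR_i\|$. Also
$K_k^q(i,\dots,i)=e_iR_i^{k-1}q$ and $\|R_i\|\le1$. Therefore
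\begin{equation}\label{rb}
\rho_m=\max_{0\ne f\in\cF}\beta(f).
\end{equation}

Assume (i). Fix a unit vector $v\in\R^m$, and let $f$ have the coefficient
vector $\Phi_m^{-1/2}v$. Then $\sigma(f)=1$ and $\beta(f)\to0$. Theorem
\ref{t2}(b) gives $v^\top\Phi_m^{-1/2}(T-\boldsymbol\mu)\dto N(0,1)$, which
proves (ii). If $\E x^{4m}<\infty$, the convergence of two moments gives
\[
\Phi_m^{-1/2}(\E T-\boldsymbol\mu)\to0,\qquad
\Phi_m^{-1/2}\Psi_m\Phi_m^{-1/2}\to I_m .
\]
So $\Psi_m$ is invertible for large $n$, and $\Psi_m^{-1/2}\Phi_m^{1/2}$ is a
bounded sequence whose limit points are orthogonal matrices. Thus \eqref{white}
follows from (ii). Each of (ii) and \eqref{white} implies (iii).

Assume (iii). Then $v_n^\top A_n(T-b_n)\dto N(0,1)$ for every sequence of unit
vectors $v_n$. In particular, $A_n$ is invertible for large $n$. Choose $f$ that
attains the maximum in \eqref{rb}, and scale it so that its coefficient vector
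is $A_n^\top v_n$ for a unit vector $v_n$. Then
$\tr f(B_n)-v_n^\top A_nb_n\dto N(0,1)$. By Theorem \ref{t2}(b),
$\rho_m=\beta(f)\to0$. \qed

\section{Some lemmas}\label{s:lem}
\begin{lemma}\label{l:dec}
Let $K$ be a symmetric array on $[p]^k$ with $\|K\|_2\le1$, of rank $r$ as a
$p\times p^{k-1}$ matrix, and let $\delta=\max_i\|K(i,\cdot)\|_2$. Then $N_k(K)$
is a sum of $r^k$ terms $N_k(A_1,\dots,A_k)$ with $\|A_l\|_2\le1$ and
$\|A_l\|\le\delta^{1/k}$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_r$ be the left singular vectors, with singular values
$s_j\le1$. Then $s_j\|v_j\|_\infty\le\delta$. By symmetry,
$K=\sum c_{j_1\dots j_k}v_{j_1}\otimes\dots\otimes v_{j_k}$ with
$|c_{j_1\dots j_k}|\le\min_ls_{j_l}$. In each term take
$A_l=|c_{j_1\dots j_k}|^{1/k}\sum_iv_{j_l}(i)P_i$, and put the sign into $A_1$.
Then $\|A_l\|\le(s_{j_l}\|v_{j_l}\|_\infty)^{1/k}\le\delta^{1/k}$.
\end{proof}

\begin{lemma}\label{l:trunc}
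Let $L^4\ge\E x^4$ and $\gamma=\E[x^4;|x|>L]$. On an extended probability space
there is a variable $\tilde x$ with mean $0$ and variance $1$ such that
\[
|\tilde x|\le2L,\qquad \mathbb P(\tilde x\ne x)\le2\gamma/L^4,\qquad
0\le\E x^4-\E\tilde x^4\le2\gamma .
\]
\end{lemma}
\begin{proof}
If $\gamma=0$, take $\tilde x=x$. Otherwise let $\Omega$ be the union of
$\{|x|>L\}$ and an event of probability $\delta=\gamma/L^4$ that is independent
of $x$. Then $\delta\le\mathbb P(\Omega)\le2\delta$ and
$s^2:=\E(x^2\mid\Omega)\le L^2+1$. Put $\tilde x=x$ outside $\Omega$. On
$\Omega$, let $\tilde x=\pm s$ with conditional mean $\E(x\mid\Omega)$, which is
possible since $|\E(x\mid\Omega)|\le s$. The first two moments are unchanged.
The fourth moment does not increase, by Jensen's inequality, and it decreases by
at most $\E[x^4;\Omega]\le\gamma+\delta\E x^4\le2\gamma$.
\end{proof}

The next lemma uses two published inequalities. For independent centered vectors
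$\xi_b$ in a normed space and $d\ge2$, \citet[Theorem 6.20]{LT} gives
\begin{equation}\label{HJ}
\Big(\E\Big\|\sum_b\xi_b\Big\|^d\Big)^{1/d}\le
C_d\Big\{\E\Big\|\sum_b\xi_b\Big\|+\Big(\sum_b\E\|\xi_b\|^d\Big)^{1/d}\Big\}.
\end{equation}
If $\xi,\zeta$ are i.i.d.\ vectors with independent centered coordinates, $H$
has zero diagonal and $d\ge1$, then \citet[Theorem 6.1.1]{Ver} gives
\begin{equation}\label{decouple}
\|\xi^\top H\xi\|_{L^d}\le4\|\xi^\top H\zeta\|_{L^d}.
\end{equation}

\begin{lemma}\label{l:bil}
Let $\omega_a>0$, $\sum_a\omega_a\le C_0$ and $\theta\ge1$. Let $x_1,x_2$ be
i.i.d.\ vectors whose coordinates are independent and standardized, have bounded
fourth moments, and satisfy \eqref{mom} for the exponents $d,d'\ge4$. If $H$
satisfies \eqref{rows}, then
\[
\big\|\,\|x_1^\top Hx_2\|_{L^d(x_1)}\big\|_{L^{d'}(x_2)}
\le C\theta^{1/2-1/d-1/d'},\qquad
\|x_1^\top Hx_1-\tr H\|_{L^{d/2}}\le C\theta^{1/2-2/d}.
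\]
\end{lemma}
\begin{proof}
Use the norm $|v|_\omega=(\sum_av_a^4/\omega_a)^{1/4}$. It satisfies
$|v_a|\le\omega_a^{1/4}|v|_\omega$ and $\|v\|_2\le C_0^{1/4}|v|_\omega$. By the
scalar case of \eqref{HJ} and by \eqref{mom},
\[
\|x_1^\top v\|_{L^d}\le C\theta^{1/4-1/d}|v|_\omega .
\]
Now take $v=Hx_2=\sum_bx_{b2}h_b$, where the $h_b$ are the columns of $H$. By
\eqref{rows},
\[
\E|Hx_2|_\omega^4\le C\sum_a\omega_a^{-1}\Big(\sum_bH_{ab}^2\Big)^2\le C,\qquad
|h_b|_\omega^4\le\sum_aH_{ab}^2\le\omega_b .
\]
So \eqref{HJ} and \eqref{mom} bound the $L^{d'}$ norm of $|Hx_2|_\omega$ by
$C\theta^{1/4-1/d'}$. This proves the first inequality.

The off-diagonal part of $H$ also satisfies \eqref{rows}. For this part, the
second inequality follows from \eqref{decouple} and the first inequality with
$d'=d$. For the diagonal part we have $H_{aa}^2\le\omega_a$, so \eqref{HJ} and
\eqref{mom} give $\E|\sum_aH_{aa}(x_{a1}^2-1)|^{d/2}\le C\theta^{d/4-1}$.
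\end{proof}

The last lemma is a dimension-free counterpart of the graph bounds in
\citet[Appendix A]{BSbook} and \citet{MS}.

\begin{lemma}\label{l:graph}
Consider a connected multigraph with at least two edges and with all degrees
equal to $2$ or $4$. Let each edge $e$ carry a symmetric matrix $A_e$ with
$\|A_e\|_2\le1$. Let each vertex $v$ of degree four carry a function
$\kappa_v:[p]\to[-1,1]$. Then the sum
\[
\Gamma=\sum_{(a_v)}\ \prod_{e=\{u,v\}}(A_e)_{a_ua_v}\prod_{\deg v=4}\kappa_v(a_v)
\]
over all labellings of the vertices by $[p]$ satisfies $|\Gamma|\le1$. If there
are at least three edges, then $|\Gamma|\le\min_e\|A_e\|$.
\end{lemma}
\begin{proof}
If the graph is a cycle, $\Gamma$ is the trace of a product. Bound two of the
factors in $\|\cdot\|_2$ and the others in $\|\cdot\|$. Otherwise, sum out the
vertices of degree two. Each new edge carries a product $H$ with $\|H\|_2\le1$,
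and $\|H\|$ is at most the operator norm of any of its factors.

If one vertex remains, it has two loops $H,\tilde H$, and
$|\Gamma|\le\sum_a|H_{aa}\tilde H_{aa}|\le1$. If there were at least three
edges, we may assume that $\tilde H$ has at least two factors. Then
$\sum_a|\tilde H_{aa}|\le1$, and $\|\tilde H\|_2$ is at most the operator norm
of any of its factors. The claim follows from
$|\Gamma|\le\min(\|H\|,\|\tilde H\|_2)$.

If several vertices remain, each meets at least three distinct edges. Bound the
entries on any one chosen edge by the operator norm of its matrix. Every index
still occurs in at least two of the other factors. Summing the indices one at a
time with the Cauchy--Schwarz inequality bounds the remaining sum by the product
of the Euclidean norms of these factors, which is at most one.
\end{proof}

\end{document}
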